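# OBLIVIOUS CORRUPTION IS CHEAPER: BANDIT REGRET BELOW THE TSALLIS-INF RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic bandit with corruption budget $C$, Tsallis-INF pays $O(\sqrt{CH})$ for the corruption, where $H$ is the sum of inverse gaps. The known lower bound is $\Omega(\sqrt{CH_*})$, where $H_*=\max_m m/\Delta_{(m)}$ can be smaller than $H$ by a factor of order $\log K$. We show that $H_*$ is the right complexity, up to a doubly logarithmic factor, when the adversary does not react to the learner. A new algorithm, given only the number of arms $K$, has regret $O(\sqrt{CH_*}\log\log K+H\log^6(KT))$ against every oblivious adversary. Importance-weighted Tsallis-INF cannot attain this rate: it suffers $\Omega(\sqrt{CH})$ on a deterministic loss sequence. Against adaptive adversaries no algorithm can attain it. The upper bound follows from a theorem for individual loss sequences, which replaces $KT$ in the minimax rate by the total time that arms spend in contention with the comparator. The algorithm watches each arm at a randomly drawn precision and redraws that precision in every block. As an application, the Nash regret against an oblivious opponent in a zero-sum game with a strict pure equilibrium and column gap $\gamma$ has leading term $H_*/\gamma$, up to a factor $(\log\log K)^2$.

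## 1 INTRODUCTION

The corrupted bandit model of Lykouris et al. (2018) interpolates between stochastic and adversarial losses. An i.i.d. sequence is altered by an adversary with total budget $C$. When regret is measured on the altered losses, its dependence on $C$ is a square root (Zimmert & Seldin, 2021; Masoudian & Seldin, 2021; Ito, 2021). What remains is to find the coefficient.

Sort the clean gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$ and put

$$H=\sum_{m}\frac1{\Delta_{(m)}},\qquad H_*=\max_m\frac m{\Delta_{(m)}},\qquad \vartheta_K=\log\log(16K).\tag{1}$$

Then $H_*\le H\le(1+\log K)H_*$. Anonymous (2026) proves that Tsallis-INF has regret $O(H\log(eT)+\sqrt{CH})$, gives a lower bound $\Omega(\sqrt{CH_*})$, and leaves the rate for nonuniform gaps open. That upper bound allows an adversary who watches the learner. The lower bound uses one who does not.

This difference matters. Against oblivious adversaries we prove

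$$\mathrm{Reg}_T\le O\big(\vartheta_K\sqrt{CH_*}+H\log^6(KT)\big)\tag{2}$$

for an algorithm that is given neither $T$, $C$, nor the gaps. The adversary may inspect the whole clean sequence in advance and may change which arm is best.

**Contributions.** The main result is Theorem 1, a regret bound for individual loss sequences. If each arm $i$ falls behind the comparator at rate $\Delta_i$ after a delay $\tau_i$, the leading term is $\vartheta_K(\sum_i\tau_i)^{1/2}$. A corruption budget shared by all arms adds $CH_*$ under the root, which gives (2) (Corollary 2).

Two short lower bounds locate this result. Proposition 3 shows that (2) cannot come from a better analysis of importance-weighted Tsallis-INF. Proposition 4 shows that obliviousness cannot be dropped.

Table 1: Corruption terms for pseudo-regret on the observed losses. Lower bounds are worst-case statements over instances with a prescribed gap multiset.

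| Result | Learner | Adversary | Corruption term |
|---|---|---|---|
| Zimmert & Seldin (2021) | Tsallis-INF | adaptive | $O(\sqrt{CH\log T})$ |
| Anonymous (2026), Thm. 1 | Tsallis-INF | adaptive | $O(\sqrt{CH})$ |
| Anonymous (2026), Prop. 3 | any | oblivious | $\Omega(\sqrt{CH_*})$ |
| **Corollary 2** | **Section 2.3** | **oblivious** | $\boldsymbol{O(\vartheta_K\sqrt{CH_*})}$ |
| Proposition 3 | Tsallis-INF (importance-weighted) | oblivious | $\Omega(\sqrt{CH})$ |
| Proposition 4 | any | adaptive | $\Omega(\sqrt{CH})$ |

**When it matters.** Take the evenly spaced gaps $\Delta_{(m)}=m/(8K)$, so that $H_*=8K$ and $H=\Theta(K\log K)$. Let $C=K^2$ and $T=8K^3$. On oblivious instances with these parameters, Tsallis-INF has worst-case regret $\Theta(\sqrt{T\log T})$. Our algorithm has regret $O(\sqrt T\log\log T)$, and $\Omega(\sqrt T)$ is necessary.

**Why a new algorithm is needed.** Consider an adversary who keeps $m$ arms tied for $n$ rounds, then $m/2$ arms for $2n$ rounds, and so on for $J$ phases. Tsallis-INF pays about $\sqrt{mn}$ in every phase, for a total of $J\sqrt{mn}$. The target is $\sqrt{Jmn}$. The learner must therefore spend much less than the minimax regret of a typical phase, although any one phase may be hard. We arrange that whenever the comparator causes regret, it has a proportional chance of being singled out for the rest of the run. The large cost is then paid once, rather than $J$ times.

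Appendix C discusses related work and the origins of the tools.

## 2 SETTING AND ALGORITHM

### 2.1 Losses, adversaries, and regret

There are $K\ge2$ arms. In round $t$ the learner plays $I_t$ and observes only $\ell_t(I_t)$, where $\ell_t\in[0,1]^K$. The pseudo-regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\ell_t(I_t)-\min_j\mathbb E\sum_{t\le T}\ell_t(j).$$

In the corrupted model, the clean vectors $\ell^0_t\in[0,1]^K$ are i.i.d., with a unique best arm $i^\star$ and gaps $\Delta_i$. The budget condition is

$$\mathbb E\sum_{t\le T}\|\ell_t-\ell^0_t\|_\infty\le C.\tag{3}$$

The adversary is *oblivious* if the whole sequence $(\ell^0_t,\ell_t)_{t\le T}$ is independent of the learner's randomization. It is *adaptive* if it chooses $\ell_t$ from the past, including past actions, and from $\ell_t^0$, before $I_t$ is drawn. Logarithms are natural unless a base is shown.

### 2.2 Probes

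In each round the algorithm holds a *baseline* distribution $q_t$ and a list of *probes*. A probe consists of an arm and a rate, and the rates sum to at most $1/2$. Exactly one of the following happens.

- With probability $1/2$, the round is a baseline round. The algorithm plays $I_t\sim q_t$ and sets $\hat\beta_t=2\ell_t(I_t)$. In all other rounds $\hat\beta_t=0$.
- Each probe is selected with probability equal to its rate, and its arm is played.
- Otherwise the algorithm plays $I_t\sim q_t$ and discards the observation.

Write $\beta_t=\langle q_t,\ell_t\rangle$, and call $a_t(i)=\beta_t-\ell_t(i)$ the *advantage* of arm $i$. The conditional expected regret against an arm $o$ is

$$a_t(o)-\sum_{\text{probes }(i,r)}r\,a_t(i).\tag{4}$$

We call $-r\,a_t(i)$ the *cost* of the probe. We use two kinds of probe. In both definitions, $\chi_t$ indicates that the probe is selected.

A *meter* on arm $i$ has prescribed rates $r_t$ and outputs

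$$\hat a_t=\hat\beta_t-\chi_t\ell_t(i)/r_t.\tag{5}$$

A *scout* on arm $i$ has parameters $(w,b,\eta)$ with $1/b\le\eta\le1/4$. It keeps a score $X$, initially zero. Its rate and update are

$$p_t=we^{X_{t-1}/b},\qquad X_t=X_{t-1}+\hat\beta_t+2\eta-\frac{\chi_t\ell_t(i)}{p_t+\eta}.\tag{6}$$

### 2.3 The algorithm

Let $L=\max\{L_0,\lceil\log_2K\rceil\}$, where $L_0$ is a large universal integer, and let $\lambda=40\log L$. The algorithm performs *runs* with $V=4^L,4^{L+1},\dots$. Each run starts afresh and counts time from $t=1$. Its parameters are

$$U=\lambda\sqrt V,\qquad G=L^5U,\qquad n_0=V/2^L,\qquad G_k=2^kG,\qquad L_k=L+k.\tag{7}$$

**Levels.** All arms start at level $0$, and arms at level $0$ are *live*. At the start of the run, each arm is *marked* independently with probability $L^{-30}$. While at level $k$, an arm carries two probes, both started when it enters that level:

- a meter with rates $r_t=(t+n_0+G_k)L_k^4/G_k^2$;
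- a scout, called its *guard*, with $w=4^{-L_k}$, $b=G_k/L_k^4$, and $\eta=1/b$.

The arm moves to level $k+1$ when the outputs of this meter sum to at most $-G_k$. For a marked arm at level $0$, the threshold is $-8G$ instead. If all live arms would leave together, one of them is kept. Once only one arm is live, its probes are switched off and $q_t$ is the point mass on it for the rest of the run.

**Blocks.** The following rules apply while at least two arms are live. Time is divided into blocks $(0,n_0],(n_0,2n_0],(2n_0,4n_0],\dots$. For a given block, let $n$ be its length, $m$ the number of arms live at its start, and $v=mn$. A block is *early* if it ends by time $V/L^{70}$, and *late* otherwise.

**Early blocks.** The *core* consists of the live arms that are marked or have been *promoted*. Each core arm has a second meter, with rates $(t+n_0)L^{24}/U^2$. It also has a score $Y_i$, which starts at zero when the arm enters the core and is updated by $Y_i\leftarrow(Y_i+\hat a_t)^+$ using that meter. The baseline is

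$$q_t(i)\propto e^{Y_i/h}-1\quad\text{on the core},\qquad h=U/L^{11}.\tag{8}$$

If all these weights vanish, $q_t$ is uniform on the live arms.

At the start of each early block, every live arm outside the core receives a new *block scout*. The thresholds $b$ are drawn independently, with

$$y=\frac UL+\frac{10^4\lambda v}U,\qquad b\sim\mathrm{Unif}[y,y+U],\qquad w=\frac{200\lambda n}{b^2},\qquad\eta=\frac\lambda b.\tag{9}$$

The scout *fires* when $X\ge b$, and its arm is then promoted for the rest of the run. The scout stops when it fires, when its arm ceases to be live, or when the block ends.

**Late blocks.** The baseline is a new copy of Exp3-IX (Neu, 2015) with horizon $n$, run on the $m$ arms live at the start of the block. Its loss vector is $\ell_t$ in baseline rounds and zero otherwise. There are no core meters or block scouts.

**Alarms.** The *bill* is the sum, over all meters opened in the run, of $G_k$ times the latest rate of the meter. Here $k$ is the level at which the meter was opened. Before each round, the algorithm tests the following conditions, counting that round:

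- (A1) The number of live arms, summed over the rounds with at least two live arms, exceeds $V$.
- (A2) The bill exceeds $U$.
- (A3) The weights $w$ drawn in (9) for the current block sum to more than $1/(8e)$.
- (A4) The rates of the current guards sum to more than $1/8$.

If any of them holds, the algorithm plays an arbitrary arm in that round and then starts the next run. Otherwise the meters, block scouts, and guards each have total rate at most $1/8$, so the sampling rule is valid.

## 3 MAIN RESULT AND LOWER BOUNDS

**Theorem 1** (Regret from contention time). *Fix $\ell_1,\dots,\ell_T\in[0,1]^K$ and an arm $o$. Let $\Delta_i\in(0,1]$ and $\tau_i\ge0$ for $i\ne o$, and let $c_1,\dots,c_T\ge0$. Suppose that, for every $i\ne o$ and every interval $I\subseteq[T]$,*

$$\sum_{t\in I}\big(\ell_t(i)-\ell_t(o)\big)\ge\Delta_i(|I|-\tau_i)-\sum_{t\in I}c_t.\tag{10}$$

*Define $H$ and $H_*$ from these $\Delta_i$. Then, for a universal constant $M$, the algorithm of Section 2.3 satisfies*

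$$\mathbb E\sum_{t\le T}\big(\ell_t(I_t)-\ell_t(o)\big)\le M\vartheta_K\sqrt{H_*\sum_{t\le T}c_t+\sum_{i\ne o}\tau_i}+MH\log^6(KT).\tag{11}$$

Every sequence satisfies (10) with $\Delta_i=1$, $\tau_i=2T$, and $c_t=0$. The same algorithm therefore has regret $O(\vartheta_K\sqrt{KT}+K\log^6(KT))$ on every fixed sequence.

**Corollary 2** (Oblivious corruption). *The bound (2) holds against every oblivious adversary satisfying (3).*

*Proof.* Let $o$ minimize the expected total corrupted loss. Comparing it with $i^\star$ gives $\Delta_oT\le2C$, where $\Delta_{i^\star}=0$. For $i\ne o$ put $\Delta_i'=\Delta_i$, except that $\Delta'_{i^\star}=\Delta_o$ if $o\neq i^\star$. This preserves the gap multiset, and $\Delta_i-\Delta_o\ge\Delta_i'-2\Delta_o$.

Let $u=3\log(KT)$. By Hoeffding's inequality, with probability at least $1-1/T$, every sum $\sum_{t\in I}(\ell^0_t(i)-\ell^0_t(o))$ falls below its mean by at most

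$$\sqrt{2|I|u}\le\Delta'_i|I|/2+u/\Delta_i'.$$

On this event, (10) holds with gaps $\Delta_i'/2$, delays $\tau_i=2u/\Delta_i'^2$, and $c_t=2\|\ell_t-\ell_t^0\|_\infty+2\Delta_o$. We have $\sum_i\tau_i\le2uH^2$ and $\mathbb E\sum_tc_t\le6C$. Condition on the losses, apply Theorem 1, and use Jensen's inequality. The complementary event contributes at most $1$. □

### 3.1 Lower bounds for prescribed gaps

The importance-weighted version of Tsallis-INF plays

$$p_t=\arg\min_p\Big\{\langle p,\widehat L_{t-1}\rangle-2\sqrt t\sum_i\sqrt{p_i}\Big\}.$$

The minimum is over the simplex, and $\widehat L_t$ is the sum of the estimates $\hat\ell_{s,i}=\mathbf 1\{I_s=i\}\ell_s(i)/p_{s,i}$ for $s\le t$.

In the next two statements, fix any gap multiset in $(0,1/2]$ and assume $H\le C\le\Delta_{(1)}T$. Both constructions respect the budget pathwise.

**Proposition 3** (Tsallis-INF does not benefit from obliviousness). *There is a deterministic corrupted instance with these gaps on which importance-weighted Tsallis-INF has $\mathrm{Reg}_T\ge\sqrt{CH}/250$.*

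**Proposition 4** (Obliviousness is necessary). *For every learner, there are an instance with these gaps and an adaptive adversary for which $\mathrm{Reg}_T\ge\sqrt{CH}/3000$. The learner may know $T$, $C$, and the gap multiset.*

For gaps below $1/4$ and $4H\le C\le\Delta_{(1)}T$, Proposition 3 of Anonymous (2026) gives the lower bound $\sqrt{CH_*}/64$ with an oblivious adversary. If also $C\ge H\log^{13}(KT)$, the additive terms in the upper bounds are absorbed. For every gap multiset in this range, the two minimax regrets therefore satisfy

$$\Omega(\sqrt{CH_*})\le\mathrm{Reg}^{\rm oblivious}\le O(\vartheta_K\sqrt{CH_*}),\qquad\mathrm{Reg}^{\rm adaptive}=\Theta(\sqrt{CH}).$$

## 4 GAMES WITH AN OBLIVIOUS OPPONENT

Consider a finite zero-sum game with $K$ rows, mean rewards $u(i,y)\in[0,1]$, and a strict pure equilibrium $(i^\star,y^\star)$ of value $v^\star$. Let $\Delta_i=v^\star-u(i,y^\star)$ and $\gamma=\min_{y\ne y^\star}u(i^\star,y)-v^\star$. Each entry has a fixed reward law on $[0,1]$, sampled independently across rounds. The learner sees only its own reward. If the opponent plays $y_1,\dots,y_T$, the Nash regret is $\mathrm{NR}_T=\mathbb E\sum_t(v^\star-u(I_t,y_t))$.

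Against arbitrary opponents, Ito et al. (2026) prove $O(H\log T/\gamma)$, and Anonymous (2026) improves this to $O(H\log T+H/\gamma)$.

**Corollary 5.** *If the opponent's action sequence is independent of the learner's randomization and of the reward noise, then*

$$\mathrm{NR}_T\le O\big(\vartheta_K^2H_*/\gamma+H\log^6(KT)\big).$$

*Proof.* We use the reduction of Ito et al. (2026). Condition on the opponent's actions, draw all rewards in advance, and take losses equal to one minus the rewards. Put $c_t=\mathbf 1\{y_t\ne y^\star\}$ and $N=\sum_tc_t$. Since $u(i^\star,y)\ge v^\star\ge\Delta_i$, the mean loss gap of row $i$ in round $t$ is at least $\Delta_i-c_t$.

The concentration step of Corollary 2 now bounds the regret against $i^\star$ by $O(\vartheta_K\sqrt{NH_*}+H\log^6(KT))$. The Nash regret is smaller by at least $\gamma N$. Maximize over $N\ge0$. □

The $\Omega(H_*/\gamma)$ lower bound of Anonymous (2026, Lemma 17), for small gaps and long horizons, uses an oblivious opponent and Bernoulli rewards. In that regime, Corollary 5 matches its coefficient of $1/\gamma$ within $O(\vartheta_K^2)$.

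## 5 HOW RANDOM THRESHOLDS REMOVE THE LOGARITHM OF $K$

A run with parameter $V$ has expected regret $O(U)$ on every fixed sequence. It is unlikely to raise a harmful alarm once $V$ exceeds the total contention time. Three observations explain this.

### 5.1 The comparator is caught once

A block scout with threshold $b$ costs $O(\lambda n/b)$ and, with high probability, fires before its arm gains $3b$. Averaging over $b$ gives a cost of $O(\lambda^2n/U)$ per arm. The cost of a block is thus linear in $v=mn$, and all blocks together cost $O(\lambda^2V/U)=O(U)$.

Suppose the comparator would gain $S$ on the baseline during the block. The losses are fixed, so $S$ does not depend on the comparator's own threshold. Its scout then fires with probability about $S/(3U)$. The regret in each block is therefore roughly $3U$ times the probability of promotion in that block, and these probabilities sum to at most one.

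### 5.2 Few arms are promoted

Tracking the core is affordable only if the core is small. Sampling noise promotes few arms, but many arms might truly gain on the baseline. The marked arms prevent this, because the baseline competes with each of them on every interval. A net argument over the fixed loss paths shows that any such baseline can be beaten by only $\mathrm{polylog}(K)$ other arms, as long as the comparator stays live.

Once only $\mathrm{polylog}(K)$ arms are live, $O(\log\log K)$ blocks remain. An ordinary algorithm can then be restarted in each of them.

### 5.3 Reversals pay for restarts

An arm that has fallen behind may return. Its guard increases its rate during the recovery, so the learner profits from it. By the time the guards trigger (A4), this profit exceeds the cost of the next run. The same is true if the comparator itself falls behind. Appendix A gives the full argument.

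## 6 DISCUSSION

The sum of inverse gaps governs learning and adaptive corruption. Oblivious corruption is governed by the smaller quantity $H_*$, up to a factor $\log\log K$ in the regret.

**Limitations.** We do not know whether the factor $\vartheta_K$ is necessary. The additive term $H\log^6(KT)$ is larger than the stochastic regret of Tsallis-INF. The improvement therefore concerns large budgets and gap profiles with $H\gg\vartheta_K^2H_*$. The universal constants are extremely large, and no practical advantage is claimed. The guarantees hold in expectation, for the observed losses, and against oblivious adversaries only.

**Open problems.** The first is to remove $\vartheta_K$. A second is to attain (2), stochastic regret $O(H\log T)$, and the optimal adaptive rate with a single algorithm. A third is to decide whether Corollary 5 extends to adaptive opponents, since Proposition 4 gives no lower bound on Nash regret.

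## A PROOF OF THE MAIN THEOREM

The losses and the arm $o$ are fixed. Until Section A.5 we study one run, conditional on its starting time and truncated at the horizon. Numerical inequalities involving $L$ hold because $L\ge L_0$. In Sections A.1–A.3, the constants in $O(\cdot)$ do not depend on $L_0$.

### A.1 Basic estimates

We use Freedman's inequality (Freedman, 1975) in the following form. Suppose a martingale $N$ starts at zero, has increments bounded by $B$ in absolute value, and has total conditional variance at most $\sigma^2$. Then

$$\Pr\big(\max_t|N_t|\ge\sigma^2/B+Bz\big)\le2e^{-z}.\tag{12}$$

A meter output has conditional mean $a_t(i)$. Since $r_t\le1/2$,

$$|\hat a_t-a_t(i)|\le2/r_t,\qquad\mathbb E_{t-1}\hat a_t^2\le2+1/r_t\le2/r_t.\tag{13}$$

By (A1), a block that starts at time $s>0$ with $m\ge2$ live arms has $ms\le V$. There are therefore at most $L+1$ blocks with $m\ge2$. Only $O(\log L)$ of them are late, and the late ones have $m\le2L^{70}$.

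The first block has $v\le V$. Every later block is at most twice as long as its predecessor, during which its $m$ arms were live. Summing over the blocks with $m\ge 2$ gives

$$\sum v\le3V.\tag{14}$$

**Lemma 6** (Scouts). *Run a scout on arm $i$ up to a bounded stopping time, for $\nu$ rounds in total. Let $p_{\rm end}$ be the rate prescribed by its last score, and let $A_t$ be the cumulative advantage of $i$ since the scout started. Then*

$$\mathbb E\Big[-\sum_tp_ta_t(i)+b\,p_{\rm end}\Big]\le bw+11\eta\,\mathbb E\nu,\tag{15}$$

$$\Pr\big(\max_t(A_t-X_t)\ge z/\eta\big)\le e^{-z}.\tag{16}$$

*Proof.* Drop the indices and write $\hat\ell=\chi\ell/(p+\eta)$. The score increment $\zeta=\hat\beta+2\eta-\hat\ell$ satisfies $\zeta\le5/2\le b$. Also,

$$\mathbb E_{t-1}\zeta=a+2\eta+\frac{\eta\ell}{p+\eta},\qquad p\,\mathbb E_{t-1}\zeta^2\le8.\tag{17}$$

Since $e^u\le1+u+u^2$ for $u\le1$, we obtain

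$$b\,\mathbb E_{t-1}(p_{t+1}-p_t)\le pa+3\eta+8/b\le pa+11\eta.$$

Summing proves (15).

Now take $u=\eta(\hat\ell-\hat\beta)\le1$. We have $\hat\ell\hat\beta=0$ and $\mathbb E_{t-1}\hat\beta^2\le2$, so

$$\mathbb E_{t-1}(u+u^2)\le\frac{\eta p\ell+\eta^2\ell}{p+\eta}-\eta\beta+2\eta^2=\eta(2\eta-a).$$

The increment of $\eta(A-X)$ is $u-\eta(2\eta-a)$. Hence $e^{\eta(A-X)}$ is a supermartingale, and Ville's inequality gives (16). □

### A.2 Levels and the core

For arm $i$ at level $k$, let $A$ be its cumulative advantage since it entered that level. Let $\widehat A$ be the corresponding sum of outputs of its level meter. Define

$$\Xi_{i,k}=\big(\max|\widehat A-A|-G_k/4\big)^++\big(\max A-G_k/8\big)^+,\qquad\Xi=\sum_{i,k}\Xi_{i,k}.$$

Levels that are never entered contribute zero. A sole live arm has zero advantage, so its $A$ stays constant after its probes stop.

**Lemma 7** (Levels). *We have $\mathbb E\Xi\le U$ and $\Pr(\Xi>0)\le1/L$. Throughout level $k$,*

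$$-2G_k-\Xi_{i,k}\le A\le G_k/8+\Xi_{i,k},\tag{18}$$

*and $A\le-3G_k/4+\Xi_{i,k}$ when the arm leaves the level. For a marked arm at level $0$, the quantity $-2G$ in (18) is replaced by $-9G$, and $A\le-7G+\Xi_{i,0}$ when it leaves.*

*Proof.* A single meter output is at least $-G_k/L_k^4$. The pathwise claims follow from this and the definitions.

By (A2), the meter is used only while $t+n_0+G_k\le UG_k$. By (13), its total variance is at most

$$\frac{2G_k^2}{L_k^4}\log\frac{UG_k}{n_0}=\frac{2G_k^2}{L_k^4}\log(\lambda^2L^52^{L_k})\le\frac{2G_k^2}{L_k^3}.$$

Applying (12) with $B=G_k/L_k^2$ gives

$$\Pr\big(\max|\widehat A-A|\ge G_k/4+zG_k\big)\le2e^{-L_k^2/8-z}\qquad(z\ge0).$$

By (A4), the score of the guard never exceeds $b\log(1/w)+5/2\le2bL_k$. Hence (16) gives

$$\Pr(\max A\ge G_k/8+zG_k)\le e^{-L_k^2/8-z}.$$

Set $z=0$ for the probability bound, and integrate over $z$ for the expectation bound. Then sum over $k$ and over the $K\le2^L$ arms. □

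**Lemma 8** (Core). *Let $Q$ be the largest advantage accumulated by any arm over any interval in which its core meter runs. With $\kappa=U/L^8$, we have $\mathbb EQ\le U$ and $\Pr(Q>\kappa)\le e^{-L}$.*

*Proof.* The core rates satisfy

$$\sum_t\frac1{r_t}\le\frac{U^2}{L^{24}}\log(1+2^L)\le\frac{h^2}L.$$

Since $n_0\ge\sqrt V$, they also satisfy $2/r_t\le h$.

Let $\phi(u)=e^u-u$ and $\Phi=\sum_i\phi(Y_i/h)$, where $Y_i=0$ outside the core. The function $\phi$ is minimized at zero, so clipping a score or removing an arm cannot increase $\Phi$. For $z\le1$,

$$\phi(u+z)\le\phi(u)+(e^u-1)z+2\phi(u)z^2.$$

By (8), $\sum_i(e^{Y_i/h}-1)a_t(i)=0$. Together with (13), this gives

$$\mathbb E_{t-1}\Phi_t\le\Big(1+\frac4{r_th^2}\Big)\Phi_{t-1}.$$

By Ville's inequality, all scores stay below $h(z+\log(2eK))$, except with probability $e^{-z}$. By (12), the cumulative errors of all core meters stay within $h(1+z)$, except with probability $2Ke^{-z}$.

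The outputs of a core meter over an interval sum to at most the score at the end of the interval. Thus $Q\le h(3z+2L)$ with probability at least $1-3Ke^{-z}$. Replacing $z$ by $2L+z$ gives

$$\Pr(Q>8Lh+3hz)\le e^{-L-z},$$

which implies both claims. □

### A.3 The regret of one run

In an early block, (9) gives $\mathbb E\sum w\le200\lambda v/(yU)\le1/50$. Each weight is at most $200\lambda nL^2/U^2\le L^{-60}$. Chebyshev's inequality then gives, conditional on the past,

$$\Pr(\text{(A3) holds in this block})\le L^{-40}=e^{-\lambda}.\tag{19}$$

**Lemma 9** (The comparator is caught once). *Let $Z\ge0$ be the maximum cumulative advantage of $o$ while it is live. Then $\mathbb EZ=O(U)$.*

*Proof.* Fix an early block that starts with $o$ live and outside the core, and condition on the past. Let $b$ be the threshold of its block scout. Let $D\ge0$ be its maximum cumulative advantage from the start of the block until that scout stops. The score is always at most $b+5/2\le2b$, so (16) gives

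$$\Pr(D\ge3b)\le e^{-\lambda},\qquad\mathbb E(D-3b)^+\le(y+U)e^{-\lambda}.\tag{20}$$

Define a *shadow process* for this block by deleting that one scout and keeping all other thresholds. Let $S\geq 0$ be the maximum cumulative advantage of $o$ in the shadow process, over the rounds of the block in which the run continues and $o$ is one of at least two live arms. The losses are fixed, so $S$ is independent of $b$.

Couple the two processes as follows. In each round, a common uniform variable chooses among the options of Section 2.2, and the interval of the deleted scout is placed after those of all other probes. The draws from $q_t$ also use common randomness. When the deleted scout is selected in the real process, the shadow process discards its observation.

Unless (A3) holds in the real process, all other state variables therefore agree until the scout fires. It follows that $D\le S$ always. It also follows that $D=S$ if (A3) does not hold and the scout does not fire.

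Let $\pi$ be the probability that the scout fires. By (19) and (20),

$$\Pr(S\ge3b)\le\pi+2e^{-\lambda}.$$

Since $b$ is uniform and independent of $S$,

$$\mathbb E\min\{S,3(y+U)\}\le3y+3U\Pr(S\ge3b).$$

Finally, $D\le\min\{S,3(y+U)\}+(D-3b)^+$. Combining these bounds,

$$\mathbb ED\le4y+3U\pi+7Ue^{-\lambda}.$$

Sum over the early blocks. The arm $o$ is promoted at most once, and (14) gives $\sum y\le2U+3\cdot10^4U/\lambda$. The rounds in which $o$ has a block scout thus contribute $O(U)$ to $\mathbb EZ$. Its rounds in the core contribute at most $\mathbb EQ\le U$.

For the late blocks we use Theorem 1 of Neu (2015). It states that Exp3-IX, tuned for $m$ arms and $n$ rounds, has regret at most

$$2\sqrt{2mn\log m}+\big(\sqrt{2mn/\log m}+1\big)\log(2/\delta)$$

with probability at least $1-\delta$. This holds for every $\delta$ and against adaptive losses. The same bound holds for the maximum over prefixes, because an adaptive adversary can set all losses to zero once the bound is exceeded.

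Twice the instantaneous regret of our copy against $o$ has conditional mean $a_t(o)$. By Doob's inequality, the accumulated difference has expected maximum $O(\sqrt n)$. A late block therefore contributes $O(\sqrt{v\log L})$. There are $O(\log L)$ late blocks, so (14) and Cauchy–Schwarz bound their total by $O(\sqrt V\log L)=O(U)$. □

Let $\mathcal E$ be the event that $o$ leaves level $0$ or that the run ends with (A4).

**Lemma 10** (One run). *There is an absolute constant $c_0$, independent of $L_0$, such that the expected regret of the run against $o$ is at most*

$$c_0U-\tfrac18LU\Pr(\mathcal E).$$

*Proof.* We bound the terms of (4) separately.

*The comparator.* If $o$ stays live, its total advantage is at most $Z$. If its last level is $k\ge1$, Lemma 7 bounds the total by

$$-\tfrac34\sum_{j<k}G_j+\tfrac18G_k+\Xi\le-\tfrac12G+\Xi.$$

Its expectation is therefore at most $O(U)-\frac12G\Pr(o\text{ leaves level }0)$.

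*Meters.* Each meter has nondecreasing rates and runs on an interval within one level. By summation by parts, its cost is at most its last rate times the largest value of $-\sum a_t(i)$ over a suffix of that interval, including the empty suffix. By Lemma 7, this value is at most $10G_k+2\Xi_{i,k}$. By (A2), all meters together cost at most $10U+2\Xi$.

*Block scouts.* By (15), a block scout with threshold $b$ costs at most $211\lambda n/b$ in expectation. Also $\mathbb E[1/b]\le\log(1+L)/U$. By (14), the total is $O(\lambda V\log L/U)=O(U)$.

*Guards.* The terms $bw$ in (15) sum to at most $K\sum_kG_k4^{-L_k}\le U$. For each guard, $\eta\nu$ is at most the bill of the accompanying meter, so the terms $11\eta\nu$ sum to at most $11U$. Every guard has $b\ge G/L^4=LU$. If (A4) holds, the terms $b\,p_{\rm end}$ therefore sum to at least $LU/8$. The expected cost of all guards is thus at most $12U-\frac18LU\Pr(\text{A4})$.

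The alarm round costs at most $1$. Adding these bounds proves the lemma. □

### A.4 Large runs rarely fail

The *rise* of a function on an interval is its largest increment over a subinterval. Put $x=U/(4L)$ and $d=L^{38}$.

**Lemma 11** (A net for loss paths). *Fix functions $f_i:\{0,\dots,T_i\}\to[-3G,3G]$ with $f_i(0)=0$, indexed by a set of arms. With probability at least $1-1/L$ over the marks, the following holds simultaneously for all $t\ge0$ and all $g:\{0,\dots,t\}\to[-2G,\infty)$ with $g(0)=0$.*

*Let $R_i$ be the rise of $g-f_i$ on $[0,\min\{t,T_i\}]$. If $R_i\le\kappa$ for every marked $i$, then fewer than $2d$ indices have $R_i>x$.*

*Proof.* We may assume that there are at least $d$ functions. Let $t_d$ be the $d$th largest of the $T_i$. We first construct a family of sets that does not depend on the marks.

For a path $\psi$ on $[0,t_d]$, a *witness* for $i$ is a subinterval of $[0,\min\{t_d,T_i\}]$ over which $\psi-f_i$ increases by at least $x/2$. Let $W(\psi,s)$ be the set of indices that have a witness ending by time $s$. As $s$ varies, these sets are nested, so they take at most $K+1$ values.

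If $i$ has a witness, choose one with the earliest right endpoint, breaking ties by a fixed rule. Define $\psi\oplus i$ by replacing the increments of $\psi$ on that witness with those of $f_i$.

Consider all paths $f_{i_0}\oplus i_1\oplus\dots\oplus i_j$ with $T_{i_0}\ge t_d$ and $j\le84L^6$. Take all their sets $W$, together with the set $\{i:T_i\ge t_d\}$. This family has at most $e^{100L^7}$ members. A set of size at least $d$ contains no marked arm with probability at most $e^{-L^8}$. So, with probability at least $1-1/L$, every member of size at least $d$ contains a marked arm. Assume this event.

Given $t$ and $g$, put $t'=\min\{t,t_d\}$. Start from $\psi_0=f_{i_0}$, where $i_0$ is marked and $T_{i_0}\ge t_d$. While $W(\psi_j,t')$ contains a marked index $i$, set $\psi_{j+1}=\psi_j\oplus i$.

Each step lowers the value at $t'$ by at least $x/2$. The path $\psi_j$ consists of at most $2j+1$ pieces of marked paths, so the rise of $g-\psi_j$ on $[0,t']$ is at most $(2j+1)\kappa$. Consequently

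$$-2G\le g(t')\le3G-jx/2+(2j+1)\kappa.$$

This forces $j\le21G/x=84L^6$, so the procedure stops at a path in our family. The final set $W(\psi_j,t')$ contains no marked arm and hence has fewer than $d$ elements.

Since $(2j+1)\kappa\le x/2$, this set contains every $i$ with $T_i\le t_d$ and $R_i>x$. Fewer than $d$ indices have $T_i>t_d$. □

From now on assume (10). Write $C_0=\sum_{t\le T}c_t$ and $\tau=\sum_i\tau_i$. Counting time from the start of the run, define

$$f_i(t)=\sum_{s\le t}\big(\ell_s(i)-\ell_s(o)\big)\qquad(i\ne o).$$

Let $T_i$ be the largest $t$ within the horizon such that $|f_i|\le3G$ on $[0,t]$. Define $\overline T_i$ in the same way with $10G$. Given the start of the run, these times are deterministic.

**Lemma 12** (Total contention time). $\displaystyle\sum_{i\ne o}\overline T_i\le16C_0H_*+8\tau+320GH$.

*Proof.* Arms with $\overline T_i\le\max\{8\tau_i,320G/\Delta_i\}$ contribute at most $8\tau+320GH$. Among the remaining arms, suppose $m_j\ge1$ have $\overline T_i\in[2^j,2^{j+1})$. For each of them, apply (10) on the interval $(2^{j-1},2^j]$ of the run. Writing $C_j'$ for the sum of the $c_t$ on that interval, we get

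$$C_j'\ge\Delta_i(2^{j-1}-\tau_i)-20G\ge\Delta_i2^{j-3}.$$

One of these arms has $\Delta_i\ge\Delta_{(m_j)}\ge m_j/H_*$. Thus $m_j2^{j+1}\le16H_*C_j'$. The intervals are disjoint, so summing over $j$ proves the claim. □

**Lemma 13** (Large runs). *There is a universal constant $M_1$ with the following property. If*

$$V\ge M_1(C_0H_*+\tau)\qquad\text{and}\qquad U\ge M_1H\log^6(KT),\tag{21}$$

*then the probability that an alarm occurs and $\mathcal E$ does not is at most $1/4$.*

*Proof.* We choose $M_1$ after $L_0$. Since $K\le2H$, Lemma 12 and (21) give

$$\sum_{i\ne o}(\overline T_i+1)\le V/2.\tag{22}$$

*Step 1: promotions caused by noise.* A block scout can fire only if $b\le3n$. For such a scout, let $\zeta_s$ be the score increments and define

$$N_t=\sum_{s\le t}\mathbf 1\{X_{s-1}\ge0\}(\zeta_s-\mathbb E_{s-1}\zeta_s).$$

In the rounds counted here, $p_s\ge w$. The increments of $N$ are therefore bounded by $2/w\le b/(8\lambda)$, and its total variance is at most $2n/w=b^2/(100\lambda)$. Applying (12) with $B=b/(8\lambda)$ gives

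$$\Pr(\max|N_t|\ge b/4)\le2e^{-\lambda}.$$

Call an arm *noisy* if this event occurs for one of its block scouts. Each arm is noisy with probability at most $2(L+1)L^{-40}$.

Suppose an arm is promoted and is not noisy. Consider the final stretch of rounds with $X_{s-1}\ge0$ that ends with the firing. On this stretch the score increases by at least $b-5/2$. By (17), the bias accounts for at most $2n\eta/w=b/100$ of this increase, and $N$ accounts for at most $b/2$. The true advantage of the arm on the stretch therefore exceeds $b/4\ge x$.

*Step 2: the good event.* By (22) and $Kn_0\le V$,

$$\mathbb E\sum_{i\ne o\text{ marked or noisy}}(\overline T_i+1+n_0)\le3V/L^{30}.$$

Markov's inequality, (19), and Lemmas 7, 8, and 11 show that, with probability at least $3/4$, all of the following hold:

- the last sum is at most $V/L^{29}$;
- $\Xi=0$ and $Q\le\kappa$;
- $o$ is unmarked, and (A3) never holds;
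- the conclusion of Lemma 11 holds for the paths $f_i$ on $[0,T_i]$.

Assume this event, and assume that $\mathcal E$ does not occur. It remains to exclude (A1) and (A2).

*Step 3: live arms.* Let $g$ be the cumulative advantage of $o$. Then $g-f_i$ is the cumulative advantage of $i$. Lemma 7 gives $-2G\le g\le G/8$, and it has three further consequences:

- an unmarked arm has $|f_i|\le3G$ after each round in which it is live;
- a marked arm has $|f_i|\le10G$ after each such round;
- a marked arm has $f_i\ge5G$ when it leaves level $0$, so it cannot leave by time $T_i$.

In particular, an arm $i\ne o$ that is live at the start of round $t$ has $t\le\overline T_i+1$. When at least two arms are live, at least half of them differ from $o$. Hence (22) excludes (A1).

*Step 4: the bill of the core meters.* Apply Lemma 11 to $g$ on the early rounds with at least two live arms. Its hypothesis holds by Step 3 and $Q\le\kappa$. By Steps 1 and 3, every promoted arm other than $o$ that is not noisy has $R_i>x$. Including $o$, there are thus at most $2d$ core arms outside the sum of Step 2.

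Let $t_i$ be the last round for which the core meter of arm $i$ is charged. Then $t_i+n_0\le2V/L^{70}$, so

$$\sum_{\text{core meters}}(t_i+n_0)\le\frac V{L^{29}}+\frac{4dV}{L^{70}}\le\frac{2V}{L^{29}}.$$

The bill of these meters is $L^{29}/U$ times this sum. It is therefore at most $2U/\lambda^2\le U/2$.

*Step 5: the bill of the level meters.* Suppose $i\ne o$ is at level $k$ at the start of round $t$. By Lemma 7, its cumulative advantage is at least $-18G_k$, so $f_i(t-1)\le19G_k$. Then (10) gives

$$t\le1+\tau_i+(C_0+19G_k)/\Delta_i.$$

The level meter of $o$ stops by time $V$. Since $H\le LH_*$, the quantities $t+n_0+G_k$, summed over the level-$k$ meters at their latest rounds, are at most $2LV+23G_kH$.

Entering level $k\ge1$ requires $3G_{k-1}/4\le T$, so $k\le\log_2T+1$. The bill of the level meters is therefore at most

$$\sum_{k\ge0}\frac{2LVL_k^4}{G_k}+23H\sum_{k\le\log_2T+1}L_k^4\le\frac{6U}{\lambda^2}+O\big(H\log^5(KT)\big)\le\frac U2,$$

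where the last inequality uses (21). Together with Step 4, this excludes (A2). □

### A.5 Summation over runs

*Completion of Theorem 1.* Index the runs by $j\ge0$, so that $U_j=2^jU_0$. Each run lasts at least one round, so all sums below are finite. Let $\pi_j$ be the probability that run $j$ starts, and let $e_j$ be the probability that it starts and $\mathcal E$ occurs in it.

Let $j_*$ be the first index satisfying (21). Lemma 13 gives $\pi_{j+1}\le e_j+\pi_j/4$ for $j\ge j_*$. Multiply by $U_{j+1}=2U_j$, sum, and rearrange:

$$\sum_{j>j_*}\pi_jU_j\le U_{j_*}+4\sum_je_jU_j.$$

Also $\sum_{j\le j_*}U_j\le2U_{j_*}$. By Lemma 10, the total expected regret is at most

$$c_0\sum_j\pi_jU_j-\frac L8\sum_je_jU_j\le3c_0U_{j_*}+\Big(4c_0-\frac L8\Big)\sum_je_jU_j.$$

For $L_0\ge32c_0$, the last term is nonpositive. By the minimality of $j_*$,

$$U_{j_*}=O\big(\lambda2^L+\lambda\sqrt{C_0H_*+\tau}+H\log^6(KT)\big).$$

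Since $2^L=O(K)=O(H)$ and $\lambda=O(\vartheta_K)$, this proves (11). □

## B PROOFS OF THE LOWER BOUNDS

Both constructions use the same schedule. For $1\le j\le J=\lfloor\log_2K\rfloor$, define

$$d_j=\Delta_{(2^j-1)},\qquad H'=\sum_{j\le J}\frac{2^j}{d_j},\qquad s_j=2\Big\lfloor\frac C{2H'd_j^2}\Big\rfloor,\qquad n_j=\frac{2^js_j}4.$$

Grouping the ranks from $2^j-1$ to $2^{j+1}-2$ gives $H\le H'$. Grouping those from $2^{j-1}$ to $2^j-1$ gives $H'\le2H$. The argument of the floor is thus at least one, and

$$\frac{C}{2H'd_j^2}\le s_j\le\frac{C}{H'd_j^2}.$$

It follows that

$$\sum_jn_jd_j\le\frac C4,\qquad\sum_jn_j\le\frac T4,\qquad\sum_j2^j\sqrt{s_j}\ge\sqrt{CH/2}.\tag{23}$$

The phases are played in the order $J,J-1,\dots,1$, and phase $j$ lasts $n_j$ rounds. There is no corruption afterwards.

*Proof of Proposition 3.* Let the clean loss of arm $i$ be the constant $\Delta_i$. In phase $j$, set the losses of the $2^j$ best arms to zero. By (23), this costs at most $C/4$. The best arm always has zero loss, so the regret equals the learner's expected loss.

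For $\Lambda\in\mathbb R^K$, define

$$F_t(\Lambda)=\min_p\Big\{\langle p,\Lambda\rangle-2\sqrt t\Big(\sum_i\sqrt{p_i}-1\Big)\Big\}.$$

Evaluating at $p_t$ gives $\ell_t(I_t)=\langle p_t,\hat\ell_t\rangle\ge F_t(\widehat L_t)-F_t(\widehat L_{t-1})$. Let $p_t'$ be the minimizer in $F_t(\widehat L_t)$, with $p_0'$ uniform. Telescope, and evaluate $F_{t+1}(\widehat L_t)$ at $p_t'$:

$$\sum_{t\le n}\ell_t(I_t)\ge F_{n+1}(\widehat L_n)+2\sum_{t=0}^n(\sqrt{t+1}-\sqrt t)\Big(\sum_i\sqrt{p'_{t,i}}-1\Big).$$

Until phase $j$ ends, at least $2^j$ coordinates of $\widehat L_t$ equal the minimum value zero. Thus $\max_ip'_{t,i}\le2^{-j}$, which implies $\sum_i\sqrt{p'_{t,i}}\ge2^{j/2}$. For $n\ge\sum_jn_j$, the last term of the display is therefore at least

$$2\sum_j\big(2^{j/2}-2^{(j-1)/2}\big)\sqrt{n_j}\ge\sqrt{CH}/5.$$

Some uncorrupted round $n+1\in(T/2,T]$ has $\mathbb E\sum_i\Delta_ip_{n+1,i}\le2\,\mathrm{Reg}_T/T$. For that round, Cauchy–Schwarz gives

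$$\mathbb EF_{n+1}(\widehat L_n)\ge-2\sqrt T\,\mathbb E\sum_{i\ne i^\star}\sqrt{p_{n+1,i}}\ge-\sqrt{8H\,\mathrm{Reg}_T}.$$

Put $R=\mathrm{Reg}_T/\sqrt{CH}$. Since $H\le C$, we obtain $R+\sqrt{8R}\ge1/5$, and hence $R\ge1/250$. □

*Proof of Proposition 4.* Place $2^J$ arms in a fixed knockout bracket, and decide all matches in advance by independent fair coins. The champion is $i^\star$. The losers of the stage with $2^j$ contestants receive the gaps of ranks $2^{j-1},\dots,2^j-1$, in index order. Arms outside the bracket receive the remaining gaps. The clean losses are $\Delta_i+W_{t,i}/2$, where the $W_{t,i}$ are independent and uniform on $[0,1]$.

For $|\theta|<1$, let $\Psi_\theta$ be the quantile function of the density equal to $1+\theta$ on $[0,1/2]$ and $1-\theta$ on $(1/2,1]$. Then $|\Psi_\theta(z)-z|\le|\theta|/2$, and $\Psi_\theta(W)/2$ has mean $1/4-\theta/8$.

Fix phase $j$. Write $m=2^j$, $s=s_j$, $n=ms/4$, and $\varepsilon=1/(16\sqrt s)\le d_j$. Each of the $m$ contestants receives the loss $\Psi_\theta(W_{t,i})/2$. Until an arm has been pulled $s$ times in this phase, $\theta=\varepsilon$ if it wins its current match and $\theta=-\varepsilon$ if it loses. After that, $\theta=0$. The other arms keep their clean losses, whose means are at least $1/4$. Each round costs at most $2d_j$, so (23) gives the budget.

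The history through this phase is independent of the later matches. At most $n/s=m/4$ arms are pulled $s$ times in the phase. Given this history and the matches so far, the champion is uniform among the $m/2$ winners. With probability at least $1/2$, it therefore keeps $\theta=\varepsilon$ throughout the phase. Its expected loss in the phase is at most $n/4-\varepsilon n/16$.

Now consider one current match, between arms $i$ and $i'$. Let $\sigma=1$ if $i$ wins and $\sigma=-1$ otherwise. Let $\Gamma=\min\{N_i,s\}-\min\{N_{i'},s\}$, where $N_i$ counts the pulls of $i$ in this phase. Condition on the coins of all other current and earlier matches.

By the chain rule, the relative entropy between the two history laws is at most

$$2s\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le6s\varepsilon^2.$$

By Pinsker's inequality, their total variation distance is at most $1/8$. Since $|\Gamma|\le s$, we get $\mathbb E[\sigma\Gamma]\le s/8$. Summing over the $m/2$ matches, the learner's expected loss in the phase is at least

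$$\frac n4-\frac\varepsilon8\cdot\frac m2\cdot\frac s8=\frac n4-\frac{\varepsilon n}{32}.$$

Phase $j$ thus contributes at least $\varepsilon n/32=2^j\sqrt{s_j}/2048$ to the regret against $i^\star$. The uncorrupted rounds contribute a nonnegative amount. By (23), the regret averaged over the coins is at least $\sqrt{CH}/3000$, so some fixed outcome of the coins attains this value. □

## C RELATED WORK

### C.1 Corruption models and regret objectives

Anonymous (2026) is the closest work. It introduces the comparison between $H$ and $H_*$, and supplies the adaptive upper bound and the oblivious lower bounds quoted above. Its bandit lower bound extends that of Ito (2021). Zhao & Tan (2026) obtain a corruption term without a horizon factor for linear bandits, with a coefficient that depends on the dimension and the smallest gap. Gupta et al. (2019) and Jin & Zhou (2026) measure regret on the clean losses, for which a term linear in $C$ is unavoidable.

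### C.2 Oblivious and adaptive adversaries

Auer & Chiang (2016) show that logarithmic stochastic regret is compatible with near-optimal adversarial pseudo-regret, but not with near-optimal expected regret against adaptive adversaries. Filmus et al. (2024) separate the two adversaries in classification with bandit feedback. The separation here concerns the minimax pseudo-regret for a fixed gap multiset and budget.

### C.3 Origins of the tools

Sampling discarded arms at low rates to detect their return goes back to Bubeck & Slivkins (2012). The estimate in (6) is the implicit-exploration estimate of Kocák et al. (2014) and Neu (2015). The core uses a potential-based forecaster (Cesa-Bianchi & Lugosi, 2006) with scores clipped at zero, as in Tammelin (2014).

Uniform random thresholds recall perturbed-leader methods (Kalai & Vempala, 2005). The charging argument of Lemma 9 parallels Meyerson (2001), where a facility is opened with probability proportional to an observed cost. Here the cost is not observed, and the random precision produces the required probability.

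Lemma 11 adapts the sampling arguments of Haussler & Welzl (1987) and Clarkson (1995) to loss paths. Peng & Zhang (2023) also use random pools of experts against oblivious sequences, with the aim of saving memory.
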